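\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\numberwithin{equation}{section}

\newtheorem{con}{Convention}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Staircases and the worst-case accuracy of the Dyson equation for arbitrary variance profiles}
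\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\begin{center}
\textbf{Abstract}
\end{center}
Let $H$ be an $N\times N$ hermitian random matrix with independent centred entries of bounded kurtosis and an arbitrary variance profile $S$. We introduce a number $\kappa(S)$, the staircase index. We prove that for every deterministic hermitian $A$, with high probability, the Dyson equation gives the eigenvalue counting function of $A+H$ with error $O(\kappa(S)\log^3N)$ at all energies. Conversely, for Gaussian entries and every $S$ there is a diagonal $A$ for which the expected error is at least $c\kappa(S)$. For a $0$--$1$ profile, $\kappa(S)$ is comparable to the order of the largest principal submatrix of staircase form. No boundedness or stability of the solution is assumed. In particular, the anomalous singularity $|E|^{-\frac{n-1}{n+1}}$ of a fixed block staircase profile describes the eigenvalues near zero down to the eigenvalue spacing, up to logarithmic factors.
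\par}

\section{Set-up and main results.}

Let $H=(h_{jk})_{j,k=1}^N$, $N\ge3$, be a hermitian random matrix whose real or complex entries are centred and independent for $j\le k$. Its variance profile $S=(s_{jk})$, $s_{jk}=\E|h_{jk}|^2$, can be any non-zero symmetric matrix with non-negative entries. Let $A$ be a deterministic hermitian matrix. The spectrum of $A+H$ is predicted by the Dyson equation
\begin{equation}
M(z)^{-1}=A-z-D_{Sm(z)},\qquad m(z)=\diag M(z),\qquad \im M(z)>0.
\label{DE}
\end{equation}
Here $z$ lies in the upper half-plane $\mathbb H$, $\diag M$ is the vector of diagonal entries of $M$, and $D_f$ is the diagonal matrix with diagonal $f$. For $A=0$ this is the vector Dyson equation $-1/m=z+Sm$. The self-consistent density of states $\rho$ is the probability measure with Stieltjes transform $N^{-1}\Tr M(z)$. We measure the error of the prediction by
\begin{equation}
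\mathcal D(A)=\sup_{E\in\mathbb R}\Big|\#\{j:\lambda_j(A+H)\le E\}-N\rho((-\infty,E])\Big|.
\end{equation}

Kolupaiev \cite{Kol} considered profiles with $n\times n$ blocks which are positive on and directly above the anti-diagonal and vanish below it. He showed that for such a staircase $m$ is unbounded at zero when $n\ge2$, and that $\rho$ has a singularity $|E|^{-\frac{n-1}{n+1}}$. An unbounded solution is outside the scope of the usual local laws. This raises the question for which profiles \eqref{DE} counts the eigenvalues accurately, singular energies included. We show that, in the worst case over $A$ and up to logarithms, the error is determined by a weighted version of the length of the longest staircase inside $S$.

Our only assumption for the upper bound is the following one.

\begin{assump}\label{a_mom}
There is $\mu\ge1$ such that $\E|h_{jk}|^4\le\mu s_{jk}^2$ for all $j,k$.
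\end{assump}

\begin{con}
The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants, not necessarily the same at each occurrence. We write $\ell=\log N$.
\end{con}

\begin{con}
Products, quotients and inequalities of vectors are taken entrywise. We put $\langle x,y\rangle=\sum_kx_ky_k$ without conjugation, $\|x\|_1=\sum_k|x_k|$, and $\|x\|_{p,v}=(\sum_kv_k|x_k|^p)^{1/p}$ for a weight $v\ge0$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\tr}$. None of them is normalized.
\end{con}

\begin{defin}\label{d_kappa}
A vector $x\ge0$ is a \emph{step} of $S$ if it has at most two non-zero components and $\langle x,Sx\rangle=1$. The \emph{staircase index} of $S$ is
\begin{equation}
\kappa(S)=\sup\frac{n^2}{\sum_{a,b=1}^n\langle x_a,Sx_b\rangle},
\label{f_kappa}
\end{equation}
where the supremum is over all $n\ge1$ and all steps $x_1,\dots,x_n$.

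We denote by $\st(S)$ the largest order of a principal submatrix of $S$ which, after separate permutations of its rows and columns, is positive on the anti-diagonal and zero below it.
\end{defin}

Clearly $\kappa(S)\ge1$, and $\kappa(D_dSD_d)=\kappa(S)$ for every positive vector $d$. We can now state the two main theorems.

\begin{theorem}\label{t_upper}
Under Assumption \ref{a_mom}, for every profile $S$, every hermitian $A$ and every $t\ge0$,
\begin{equation}
\mathbb P\Big(\mathcal D(A)>C\kappa(S)(\mu+\log N)\log^2N+Ct\Big)\le e^{-t}.
\end{equation}
\end{theorem}

\begin{theorem}\label{t_lower}
Let the entries of $H$ be real or complex Gaussian. For every profile $S$ there is a diagonal $A$ such that $\rho$ is supported in $(-\infty,0)$, while the expected number of positive eigenvalues of $A+H$ is at least $c\kappa(S)$. Consequently, for Gaussian entries,
\begin{equation}
c\,\kappa(S)\le\sup_A\E\,\mathcal D(A)\le C\,\kappa(S)\log^3N .
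\label{f_two_sided}
\end{equation}
\end{theorem}

The next proposition explains the name of the index and shows how to estimate it.

\begin{prop}\label{p_kappa}
\begin{enumerate}
\item $\frac12\st(S)\le\kappa(S)\le4n_+(S)$, where $n_+(S)$ is the number of positive eigenvalues of $S$.
\item If $S\le S'\le LS$ entrywise, then $L^{-1}\kappa(S)\le\kappa(S')\le L\kappa(S)$.
\item If $S$ has $0$--$1$ entries, then $\frac12\st(S)\le\kappa(S)\le4\st(S)$.
\item If $S$ has $0$--$1$ entries and unit diagonal, then $\kappa(S)$ is the independence number of the graph defined by the off-diagonal entries.
\end{enumerate}
\end{prop}

For example, a periodic band profile of width $W$ has $\kappa(S)\le N/W$. Now suppose that $S$ has $n\times n$ blocks of arbitrary sizes, and that inside each block the entries either all vanish or agree up to a factor $L$. Then $\kappa(S)\le4Ln$, whatever the zero pattern and the relative magnitudes of different blocks. This covers the non-constant block model of \cite{Kol}, also with $n$ growing with $N$. For constant blocks we obtain the locations of the small eigenvalues.

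\begin{cor}\label{c_stair}
Fix $\mu$ and a symmetric non-negative $n\times n$ matrix $\mathsf s$ with $\mathsf s_{ab}>0$ for $a+b\in\{n,n+1\}$ and $\mathsf s_{ab}=0$ for $a+b>n+1$. Let $H$ satisfy Assumption \ref{a_mom} and consist of blocks of size $N/n$ with variances $n\mathsf s_{ab}/N$. Let $A=0$ and $\vartheta=\lim_{E\to0}|E|^{\frac{n-1}{n+1}}\rho(E)$. If $\log^3N\ll k\ll N$, then with probability at least $1-e^{-\log^3N}$ the $k$-th smallest of the numbers $|\lambda_j(H)|$ equals
\begin{equation*}
(1+o(1))\left(\frac{k}{(n+1)\vartheta N}\right)^{\frac{n+1}{2}}.
\end{equation*}
\end{cor}

Kr\"uger and Renfrew \cite{KR} classified the singularities of $\rho$ at zero for all constant block profiles. For Gaussian matrices with at most three blocks per row, Ebke and Kr\"uger \cite{EK} computed the microscopic one-point function at the singularity.

Earlier rigidity estimates put structural conditions on $S$. In \cite{AEK2} the profile is uniformly primitive and $m$ is bounded, in \cite{EKS} all variances are comparable, and in \cite{EKYY} the profile is stochastic. The hard edge result of \cite{AlEK} uses block full indecomposability. Arbitrary deformations of Wigner matrices are treated in \cite{CEH}. The inequalities of \cite{BBvH,BvH} allow any structure, but their errors grow like a negative power of $\im z$ and do not reach the scales of Corollary \ref{c_stair}. We are not aware of an earlier estimate which is sharp up to logarithms for every profile.

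Two limitations should be kept in mind. First, we do not claim that the power of the logarithm is optimal. For Wigner matrices one logarithm suffices under stronger tail assumptions \cite{CMS,BLZ}; see \cite{GNT} for four moments. Second, \eqref{f_two_sided} concerns the worst $A$. For a particular $A$ the error can be much smaller than $\kappa(S)$.

The proof of Theorem \ref{t_upper} starts from the free operator with distribution $\rho$ and replaces its rows by the rows of $H$, one at a time. It thus combines the Lindeberg method \cite{Cha} with the idea of interpolating between random and free variables \cite{CGP,BBvH}. The imaginary part of the spectral parameter is a vector, which we increase whenever the equation is about to become too unstable. Each increase produces a step of $S$, and these steps are almost orthogonal, so $\kappa(S)$ bounds their total cost.

Section 2 introduces the free model. In Sections 3 and 4 we estimate the effect of replacing one row under a technical assumption. In Section 5 we remove this assumption and prove Theorem \ref{t_upper}. The remaining statements are proved in Section 6.

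\section{The free model and a regularized counting function.}

Let $B$ be a hermitian matrix and $T=(t_{jk})$ a symmetric matrix with non-negative entries. Take a von Neumann algebra with a faithful normal tracial state $\tau$ and a free family $(c_{jk})_{j\le k}$ in it, standard circular for $j<k$ and standard semicircular for $j=k$. Put $c_{kj}=c_{jk}^*$, $\tr=\Tr\otimes\tau$ and
\begin{equation*}
X=X(B,T)=\big(b_{jk}+\sqrt{t_{jk}}\,c_{jk}\big)_{j,k=1}^N .
\end{equation*}
We use the following known fact, see \cite[Chapters 9, 10]{MS} and \cite{HRS}. For every vector $z\in\mathbb H^N$ the matrix $M=(\mathrm{id}\otimes\tau)(X-D_z)^{-1}$ is the unique solution of
\begin{equation}
M^{-1}=B-D_{z+Tm},\qquad m=\diag M,\qquad\im M>0.
\label{f_MDE}
\end{equation}
In particular, $N\rho$ is the spectral distribution of $X(A,S)$ with respect to $\tr$. Throughout the paper we write
\begin{equation*}
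\eta=\im z,\qquad u=\im m,\qquad w=\eta+Tu,\qquad\Pi=\langle\eta,u\rangle .
\end{equation*}
Equation \eqref{f_MDE} gives $\im M=MD_wM^*=M^*D_wM$, hence
\begin{equation}
\sum_kw_k|M_{jk}|^2=\sum_kw_k|M_{kj}|^2=u_j,\qquad t_{jk}u_ju_k\le u_jw_j\le1 .
\label{f_ward}
\end{equation}

Define $\cL(B,T,z)=\tr\log(X-D_z)$ with the principal branch of the logarithm. For fixed $T$ we have
\begin{equation}
d\cL=\Tr\big[M(dB-D_{dz})\big],\qquad
\cL=\Tr\log M^{-1}+\tfrac12\langle m,Tm\rangle .
\label{f_L}
\end{equation}
The second identity holds because both sides have the same differential in $z$, and their difference tends to zero for $z=(\ii R,\dots,\ii R)$, $R\to\infty$.

We will often \emph{rescale} by a positive vector $d$. This means replacing $X-D_z$ by $D_d^{1/2}(X-D_z)D_d^{1/2}$. Then $T,\eta,w,u$ become $D_dTD_d,\ d\eta,\ dw,\ u/d$. Differentiating along $d^t$, $0\le t\le1$, shows that $\cL$ increases by $\sum_k\log d_k$.

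Let $\mathcal N(X)=\tr\mathbf 1_{(-\infty,0]}(X)$. To regularize this number, put
\begin{equation*}
\phi(\lambda)=-\tfrac1\pi\im\big[2\log(\lambda-\ii)-\log(\lambda-2\ii)\big],\qquad
\psi(\lambda)=\re\big[\log(\lambda-2\ii)-\log(\lambda-\ii)\big],
\end{equation*}
and for a positive vector $\eta$ define
\begin{equation*}
\Psi_\pm(B,T,\eta)=\tr\,(\phi\pm\psi)\big(D_\eta^{-1/2}XD_\eta^{-1/2}\big).
\end{equation*}
By the rescaling rule,
\begin{equation}
\Psi_\pm=-\tfrac1\pi\im\big[2\cL(\ii\eta)-\cL(2\ii\eta)\big]\pm\re\big[\cL(2\ii\eta)-\cL(\ii\eta)\big].
\label{f_Psi}
\end{equation}

\begin{lemma}\label{l_Psi}
Let $u$ and $\Pi$ be evaluated at $z=\ii\eta$. Then:
\begin{enumerate}
\item $\Psi_-\le\mathcal N(X)\le\Psi_+$ and $\Pi\le\Psi_+-\Psi_-\le3\Pi$.
\item Changing $B$ and $T$ in the $i$-th row and column changes $\Psi_\pm$ by at most $C$.
\item $u/2\le u(2\ii\eta)\le2u$.
\item If $\eta\le\eta'\le2\eta$, then $|\Psi_\pm(\eta')-\Psi_\pm(\eta)|\le C\langle\eta'-\eta,u\rangle$.
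\end{enumerate}
\end{lemma}

\pf{Lemma \ref{l_Psi}} Let $Y=D_\eta^{-1/2}XD_\eta^{-1/2}$. By the min-max principle, $\mathcal N(X)$ is the largest trace of a projection $p$ with $pXp\le0$. As for matrices, this implies Sylvester's law $\mathcal N(Y)=\mathcal N(X)$. It also implies interlacing: changing one row and column of $Y$ changes its spectral distribution function by at most one. Since $\phi\pm\psi$ has bounded variation, the second statement follows.

We have
\begin{equation*}
\phi'(\lambda)=-\frac{6/\pi}{(\lambda^2+1)(\lambda^2+4)},\qquad\psi'(\lambda)=-\frac{3\lambda}{(\lambda^2+1)(\lambda^2+4)} .
\end{equation*}
On $[0,\infty)$ the function $\psi-\phi$ starts from $\log2-\frac12>0$, increases, and then decreases to zero. So $0\le\phi\le\psi$ there. As $\phi(-\lambda)=1-\phi(\lambda)$, we get $|\phi-\mathbf 1_{(-\infty,0]}|\le\psi$ on $\mathbb R$. Moreover, $\Pi=\tr(1+Y^2)^{-1}$ and $2\psi=\log\big(1+\frac3{1+\lambda^2}\big)$. This gives the first statement.

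For scalar $\omega\in\mathbb H$, the function $\eta_km_k(\omega\eta)=\tau\big[((Y-\omega)^{-1})_{kk}\big]$ is the Stieltjes transform of a probability measure. This gives the third statement and $|m(2\ii\eta)-m(\ii\eta)|\le u$. By \eqref{f_L} and \eqref{f_Psi} we obtain $|\partial\Psi_\pm/\partial\eta_k|\le Cu_k$.

It remains to check that $u(\ii\eta')\le8u$ for $\eta\le\eta'\le2\eta$. Let $\mathcal G,\mathcal G'$ be the resolvents of $X$ at $\ii\eta,\ii\eta'$. Then $\mathcal G'=\mathcal G+\ii\mathcal G'D_{\eta'-\eta}\mathcal G$ and $\|D_\eta^{1/2}\mathcal G'D_\eta^{1/2}\|\le1$. Hence $\im\mathcal G'\le2\mathcal G'^*D_\eta\mathcal G'\le8\mathcal G^*D_\eta\mathcal G=8\im\mathcal G$.
\done

The next lemma provides the initial regularization. It is the reason why Theorem \ref{t_upper} does not depend on the magnitudes of the entries of $A$ and $S$.

\begin{lemma}\label{l_start}
For Lebesgue almost every $E$ there is a positive vector $\eta^0$ such that $\Pi=1$ for $(B,T,z)=(A-E,S,\ii\eta^0)$ and
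\begin{equation}
s_{jk}\le N^2\eta_j^0\eta_k^0\qquad\text{for all }j,k.
\label{f_range}
\end{equation}
\end{lemma}

\pf{Lemma \ref{l_start}} For $I\subset\{1,\dots,N\}$ let $\nu_I$ be the spectral distribution of the principal submatrix of $X(A,S)$ with indices in $I$. By Fubini's theorem, for almost every $E$ all the numbers $L_I=\int\log|\lambda-E|\,\nu_I(d\lambda)$ are finite. Fix such an $E$.

We have $\partial_{\eta_k}\re\cL(\ii\eta)=u_k\in(0,1/\eta_k]$. Given $\eta$, let $I=\{k:\eta_k<1\}$. The expression $\re\cL(\ii\eta)-\sum_{k\notin I}\log\eta_k$ can only decrease if we first send the components outside $I$ to infinity, and then make the components in $I$ equal and send them to zero. After rescaling by $1/\eta_k$ outside $I$, the operator converges in norm during the first limit, and the indices outside $I$ decouple. So the final value is $L_I$. It follows that
\begin{equation*}
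\re\cL(\ii\eta)-\frac1N\sum_k\log\eta_k\ge\min_IL_I+\frac1N\sum_k|\log\eta_k| .
\end{equation*}
The left-hand side therefore attains its minimum at some $\eta^0$, and there $\eta_k^0u_k=1/N$ for all $k$. Now \eqref{f_range} follows from \eqref{f_ward}.
\done

\section{Linear estimates under a technical assumption.}

In this section and the next one we fix $(B,T,z)$ and impose the following condition. It will be removed in Section 5.

\begin{assump}\label{a_tech}
For some $0<\eps\le c_0\ell^{-2}$, where $c_0$ is a small absolute constant,
\begin{equation}
t_{jk}\le\eps(\eta_jw_k+\eta_kw_j)\qquad\text{for all }j,k.
\label{f_tech}
\end{equation}
\end{assump}

This assumption, the number $\Pi$ and differences of values of $\cL$ are invariant under rescaling. Rescaling by $1/w$, we assume in Sections 3 and 4 that $w=1$. Then
\begin{equation}
\begin{gathered}
\|M\|\le1,\qquad MM^*=M^*M=\im M,\qquad|m_k|^2\le u_k=\|Me_k\|^2\le1,\\
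Tu=1-\eta,\qquad t_{jk}\le\eps(\eta_j+\eta_k)\le2\eps .
\end{gathered}
\label{f_norm}
\end{equation}
Put $\sigma_k=\sum_jt_{kj}^2u_j$ and $y=\eta+T(\eta u)$. We have
\begin{equation}
\sigma\le\eps y,\qquad\frac1{4N}\le y\le2,\qquad\langle u,\sigma\rangle\le2\eps\Pi .
\label{f_sigma}
\end{equation}
The lower bound on $y$ follows from $y\ge\max(\eta,\sigma)$ and $(1-\eta)^2=(Tu)^2\le N\sigma$.

The linearization of \eqref{f_MDE} involves $1-TK$, where $K_{jk}=M_{jk}M_{kj}$, that is, $Kf=\diag(MD_fM)$. The matrix $K$ is symmetric and $\sum_k|K_{jk}|\le u_j$. By the Cauchy--Schwarz inequality,
\begin{equation}
\|Kf\|_{2,1/u}\le\|f\|_{2,u},\qquad\|Tx\|_{2,u}\le\|x\|_{2,1/u},\qquad\|Tx\|_\infty\le\sqrt{2\eps}\,\|x\|_{2,1/u}.
\label{f_schur}
\end{equation}
The inverse of $1-TK$ may be very large. The following two lemmas replace a bound on it. The first is proved by Stampacchia's truncation method \cite{Sta}.

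\begin{lemma}\label{l_green}
Let $J$ be a matrix and $v,\bar w$ be vectors, all with non-negative entries, such that
\begin{equation}
\tfrac12\le\bar w\le2,\qquad v\bar w\le1,\qquad J\bar w\le v,\qquad J^t\bar w\le v,\qquad\eta+Tv\le\bar w .
\label{f_markov}
\end{equation}
Put $\bar y=\eta+T(\eta v)$. Then the series $\Theta=\sum_{a\ge0}(TJ)^aT$ converges, and
\begin{equation}
\Theta_{jk}\le C\eps\ell\quad\text{for all }j,k,\qquad\Theta J\bar y\le C\ell .
\label{f_green}
\end{equation}
\end{lemma}

\pf{Lemma \ref{l_green}} Replace $T,J,v,\eta$ by $D_{\bar w}^{-1}TD_{\bar w}^{-1}$, $D_{\bar w}JD_{\bar w}$, $v\bar w$, $\eta/\bar w$. This changes $\Theta$, $J$ and $\bar y$ entrywise by bounded factors. After doubling $\eps$, the bound $t_{jk}\le\eps(\eta_j+\eta_k)$ still holds. So we may take $\bar w=1$. Then $TJ1\le1-\eta$. Hence the series converges and $(1-TJ)^{-1}\eta\le1$.

Fix $l$ and let $f=\Theta e_l$, so that $f=Te_l+TJf$. For $\lambda>0$ put
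\begin{equation*}
\Phi(\lambda)=\langle v,(f-\lambda)_+\rangle,\qquad a=v\mathbf 1_{\{f>\lambda\}},\qquad b=J(f-\lambda)_+ .
\end{equation*}
Then $\|b\|_1\le\Phi$, and $\Phi'=-\|a\|_1$ almost everywhere. From $f\le\lambda+(f-\lambda)_+$ we get
\begin{equation}
f-\lambda+\lambda\eta\le Te_l+Tb .
\label{f_level0}
\end{equation}
Pairing with $a$ gives
\begin{equation}
\Phi+\lambda\langle\eta,a\rangle\le\langle a,Te_l\rangle+\langle a,Tb\rangle .
\label{f_level}
\end{equation}
Since $Ta\le1-\eta$, the right-hand side is at most $1+\Phi-\langle\eta,b\rangle$. Thus
\begin{equation}
\lambda\langle\eta,a\rangle+\langle\eta,b\rangle\le1 .
\label{f_flux}
\end{equation}
Now we estimate the right-hand side of \eqref{f_level} again, using $t_{jk}\le\eps(\eta_j+\eta_k)$ and \eqref{f_flux}. This gives $\Phi\le3\eps\|a\|_1+\eps\Phi/\lambda$. So $\Phi\le6\eps\|a\|_1=-6\eps\Phi'$ for $\lambda\ge2\eps$. In particular $\Phi(2\eps)\le6N$, and therefore $\Phi(\lambda)\le1$ at $\lambda=2\eps+6\eps\log(6N)$. For this $\lambda$, \eqref{f_level0} yields $f\le\lambda+4\eps$. This is the first bound in \eqref{f_green}.

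By \eqref{f_flux},
\begin{equation*}
\langle\eta v,f\rangle=\int_0^{\|f\|_\infty}\langle\eta,a\rangle\,d\lambda\le\int_0^{C\ell}\min(N,1/\lambda)\,d\lambda\le C\ell .
\end{equation*}
So $\Theta^t(\eta v)\le C\ell$. Replacing $J$ by $J^t$ transposes $\Theta$, hence also $\Theta(\eta v)\le C\ell$. Finally, $\Theta J\bar y\le(1-TJ)^{-1}\bar y\le1+\Theta(\eta v)$.
\done

The second lemma gives an approximate inverse. Its construction resembles the divisible sandpile \cite{LP}: each site keeps a limited amount of mass and passes on the excess.

\begin{lemma}\label{l_sand}
There are matrices $\Delta$ and $R$ such that $T=(1-TK)\Delta+R$ and, for every $l$,
\begin{equation}
\|\Delta e_l\|_{1,u}\le C\ell,\quad\|\Delta e_l\|_{2,u}^2\le C\eps,\quad|Re_l|\le C\eps\ell\,y,\quad\|Re_l\|_{1,u}\le1 .
\label{f_sand}
\end{equation}
\end{lemma}

\pf{Lemma \ref{l_sand}} Put $\lambda_a=2^{1-a}\eps$ and $r_0=Te_l$. Suppose that $|r_a|\le\lambda_a$ and $\|r_a\|_{1,u}\le1$, as is the case for $a=0$. Then $|Kr_a|\le\lambda_au$ and $\|Kr_a\|_1\le1$. Separating the entries $t_{kj}\le\lambda_a/2$ from the others, we find
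\begin{equation*}
|(TKr_a)_k|\le\frac{\lambda_a}2+\sum_{j:\,t_{kj}>\lambda_a/2}t_{kj}\lambda_au_j\le\lambda_{a+1}+2\sigma_k .
\end{equation*}
So $TKr_a=r_{a+1}+r'_{a+1}$, where $|r_{a+1}|\le\lambda_{a+1}$, $|r'_{a+1}|\le2\sigma$, and the two summands have the same phase in each component. It follows that
\begin{equation*}
\|r_{a+1}\|_{1,u}+\|r'_{a+1}\|_{1,u}=\|TKr_a\|_{1,u}\le\|r_a\|_{1,u},
\end{equation*}
and the construction continues. Let $n=\lceil\log_2(8N)\rceil$ and define
\begin{equation*}
\Delta e_l=r_0+\dots+r_{n-1},\qquad Re_l=r_n+r'_1+\dots+r'_n .
\end{equation*}
The required identity follows by telescoping. The bounds follow from \eqref{f_sigma}, $\lambda_n\le\eps/(4N)$ and $\|r_a\|_{2,u}^2\le\lambda_a$.
\done

We measure the size of a perturbation of $m$ by
\begin{equation}
\|x\|_\circ^2=\frac{\|\Delta x\|_{2,u}^2}{\eps}+\frac{\|Rx\|_{2,u/y}^2}{\eps\ell},\qquad\|x\|_*^2=\|x\|_{2,1/u}^2+\|x\|_\circ^2 .
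\label{f_star}
\end{equation}
By \eqref{f_sand}, $\|\cdot\|_\circ$ is a Hilbert seminorm with $\|e_l\|_\circ\le C$ for all $l$.

\section{Replacement of one row.}

For an index $i$ let $T^{(i)}$ coincide with $T$ in the $i$-th row and column and vanish elsewhere. Let $H^{(i)}$ be a hermitian random matrix with independent centred entries and profile $T^{(i)}$, satisfying Assumption \ref{a_mom}. The goal of this section is the following estimate.

\begin{prop}\label{p_row}
Under Assumption \ref{a_tech} there are random variables $\Xi_i$ and $\Lambda_i\ge0$ such that $\E\,\Xi_i=0$, $|\Xi_i|\le C\Lambda_i$,
\begin{equation}
\sum_{i=1}^N\E\Lambda_i^2\le C\mu\eps\Pi,
\label{f_sumL}
\end{equation}
and on the event $\{\Lambda_i\le c\}$,
\begin{equation}
\big|\cL(B+H^{(i)},T-T^{(i)},z)-\cL(B,T,z)-\Xi_i\big|\le C\Lambda_i^2 .
\label{f_row}
\end{equation}
\end{prop}

We fix $i$ and mostly omit it from the notation. Let $e=e_i$, $P=1-ee^*$ and $V=D_{PTe}$. Write $H^{(i)}=he^*+eh^*+h_{ii}ee^*$ with $h\perp e$, so that $\E hh^*=V$. Define
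\begin{gather*}
a_1=e^*Mh,\qquad a_2=h^*Me,\qquad q=h^*Mh-\Tr VM,\\
Y_1=Meh^*M,\qquad Y_2=Mhe^*M,\qquad Y_3=m_iM(hh^*-V)M,
\end{gather*}
and $\beta(x)^2=\|V^{1/2}Mx\|^2+\|V^{1/2}M^*x\|^2$. The variables in Proposition \ref{p_row} are
\begin{align*}
\Xi&=a_1+a_2+m_i(h_{ii}-q),\\
\Lambda^2&=|a_1|^2+|a_2|^2+\beta(e)^2+u_i\big(\eps\eta_i+\sigma_i+h_{ii}^2+|q|^2+\beta(h)^2\big)+\sum_{r=1}^3\|\diag Y_r\|_*^2 .
\end{align*}
Clearly $\E\,\Xi=0$ and $|\Xi|\le2\Lambda$.

\begin{lemma}\label{l_moment}
The estimate \eqref{f_sumL} holds.
\end{lemma}

\pf{Lemma \ref{l_moment}} For a deterministic matrix $Q$, independence and Assumption \ref{a_mom} give
\begin{equation}
\E|h^*Qh-\Tr VQ|^2\le C\mu\|V^{1/2}QV^{1/2}\|_{\HS}^2\le C\mu\big(\|VQ\|_{\HS}^2+\|QV\|_{\HS}^2\big).
\label{f_quad}
\end{equation}
Since $\|VM\|_{\HS}^2=\|MV\|_{\HS}^2\le\sigma_i$, we have $\E|q|^2+\E\beta(h)^2\le C\mu\sigma_i$. Also $\E h_{ii}^2\le2\eps\eta_i$ and
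\begin{equation*}
\E|a_1|^2+\E|a_2|^2=\beta(e)^2\le\eps\sum_j(\eta_i+\eta_j)\big(|M_{ij}|^2+|M_{ji}|^2\big).
\end{equation*}
By \eqref{f_ward} and \eqref{f_sigma}, all these terms contribute at most $C\mu\eps\Pi$ to the sum over $i$.

Let $x^i=\diag Y_1$. Then
\begin{equation*}
\sum_i\E\|x^i\|_{2,1/u}^2\le\eps\sum_{i,j,k}(\eta_i+\eta_j)\frac{|M_{ki}|^2|M_{jk}|^2}{u_k}=2\eps\Pi .
\end{equation*}
For every deterministic vector $f$,
\begin{equation*}
\sum_i\E|\langle f,x^i\rangle|^2\le\eps\sum_{i,j}(\eta_i+\eta_j)|(MD_fM)_{ji}|^2\le\sum_l\nu_l|f_l|^2,
\end{equation*}
where $\nu_l=\eps\sum_j\eta_j(|M_{lj}|^2+|M_{jl}|^2)$ and $\|\nu\|_1=2\eps\Pi$. The square of $\|\cdot\|_\circ$ is a sum of squares of linear functionals which do not depend on $i$. Therefore
\begin{equation*}
\sum_i\E\|x^i\|_\circ^2\le\sum_l\nu_l\|e_l\|_\circ^2\le C\eps\Pi .
\end{equation*}
The matrix $Y_2$ is treated in the same way.

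For $x=\diag Y_3$ we apply \eqref{f_quad} with $Q=MD_fM$. It gives
\begin{equation*}
\E|\langle f,x\rangle|^2\le C\mu u_i\sum_l\nu'_l|f_l|^2,\qquad\E|x_l|^2\le C\mu u_iu_l\nu'_l,
\end{equation*}
where $\nu'_l=\|VMe_l\|^2+\|VM^*e_l\|^2$ and $\|\nu'\|_1\le2\sigma_i$. Hence $\E\|x\|_*^2\le C\mu u_i\sigma_i$, and \eqref{f_sigma} completes the proof.
\done

The rest of this section is deterministic. We assume that $\L\mathrel{}$ is not needed beyond its definition through $\Lambda\le c$ with $c$ small. For $s\in[0,1]$ put
\begin{equation*}
z^s=z+(1-s^2)T^{(i)}m\in\mathbb H^N,\qquad W_s=sH^{(i)}+s^2D_{T^{(i)}m}.
\end{equation*}
Let $M_s$ and $\cL_s$ correspond to the data $(B+sH^{(i)},T-T^{(i)},z^s)$. By uniqueness in \eqref{f_MDE}, $M_0=M$. By \eqref{f_L}, $\cL_0=\cL-\frac12\langle m,T^{(i)}m\rangle$ and $\partial_s\cL_s=\Tr\dot W_sM_s$. Consequently
\begin{equation}
\cL_1-\cL=\int_0^1\Tr\dot W_sM_s\,ds-m_i\Tr VM-\tfrac12t_{ii}m_i^2 .
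\label{f_path}
\end{equation}
We first replace $M_s$ by the explicit matrix $G_s=(M^{-1}+W_s)^{-1}$.

\begin{lemma}\label{l_explicit}
We have $\|Y_r\|_{\tr}\le C$ and, for $s\in[0,1]$,
\begin{equation}
\|G_s-M+s(Y_1+Y_2)-s^2Y_3\|_{\tr}+\|\dot G_s+Y_1+Y_2-2sY_3\|_{\tr}\le C\Lambda .
\label{f_G}
\end{equation}
Moreover, $\int_0^1\Tr\dot W_sG_s\,ds=\Xi+m_i\Tr VM+O(\Lambda^2)$.
\end{lemma}

\pf{Lemma \ref{l_explicit}} Note that $\|MVM\|_{\tr}\le(Tu)_i\le1$ and
\begin{equation*}
\sqrt{u_i}\,\|Mh\|^2=\sqrt{u_i}\,\|M^*h\|^2=\sqrt{u_i}\,\im(q+\Tr VM)\le2 .
\end{equation*}
This bounds $\|Y_r\|_{\tr}$.

Let $s$ be complex with $|s|\le2$. We have $W_s=s(he^*+eh^*)+\alpha ee^*+s^2m_iV$, where $\alpha=sh_{ii}+s^2(Tm)_i$. Put $\tilde M=(M^{-1}+s^2m_iV)^{-1}$. Since $\|m_iMV\|_{\HS}=\|m_iVM\|_{\HS}\le\Lambda$,
\begin{equation}
\tilde M=(1+O(\Lambda))M=M(1+O(\Lambda))
\label{f_tilde}
\end{equation}
with errors in the operator norm. We also have
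\begin{equation*}
\tilde M-M=-s^2m_iMV^{1/2}\big(1+s^2m_iV^{1/2}MV^{1/2}\big)^{-1}V^{1/2}M,
\end{equation*}
so that $|x^*(\tilde M-M)x'|\le C|m_i|\beta(x)\beta(x')$. Let $\tilde m,\tilde a_1,\tilde a_2$ be $m_i,a_1,a_2$ with $\tilde M$ in place of $M$, and let $\tilde q=s^2h^*\tilde Mh-\alpha$. Then
\begin{equation*}
\tilde m=m_i(1+O(\Lambda^2)),\quad\tilde a_r=a_r+O(\Lambda^2),\quad\sqrt{u_i}\,\tilde q=\sqrt{u_i}\,(s^2q-sh_{ii})+O(\Lambda^2).
\end{equation*}
The formulas for a perturbation of rank two give $\det(1+MW_s)=d_s\det(1+s^2m_iMV)$ and
\begin{align*}
d_s&=(1+s\tilde a_1)(1+s\tilde a_2)-\tilde m\tilde q=1+s(a_1+a_2+m_ih_{ii})-s^2m_iq+O(\Lambda^2),\\
G_s&=\tilde M+d_s^{-1}\tilde M\big[\tilde q\,ee^*-s(1+s\tilde a_1)eh^*-s(1+s\tilde a_2)he^*+s^2\tilde m\,hh^*\big]\tilde M .
\end{align*}
The term with $\tilde q$ has trace norm $O(\Lambda)$. In the other three terms in the bracket, and in $\tilde M-M=-s^2m_iMV\tilde M$, we use \eqref{f_tilde} and replace the scalar coefficients by their leading values. Each of these terms has bounded trace norm, so the error is $O(\Lambda)$. This bounds the first summand in \eqref{f_G} for $|s|\le2$, and Cauchy's formula bounds the second.

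Finally, $\Tr\dot W_sG_s=\partial_s\log\det(1+MW_s)$, and $d_s$ stays close to one. So the integral equals $\log d_1+\Tr\log(1+m_iMV)$, which has the stated expansion.
\done

The main point is that the self-consistent correction $M_s-G_s$ contributes only at second order.

\begin{lemma}\label{l_self}
For all $s\in[0,1]$ we have $|\Tr\dot W_s(M_s-G_s)|\le C\Lambda^2$.
\end{lemma}

\pf{Lemma \ref{l_self}} Put
\begin{equation*}
m^s=\diag M_s,\quad u^s=\im m^s,\quad\xi=P(m^s-m),\quad\zeta=T\xi,\quad Z=\|\zeta\|_\infty .
\end{equation*}
Since $T-T^{(i)}=PTP$, we have $M_s^{-1}=G_s^{-1}-D_{P\zeta}$. By Lemma \ref{l_explicit}, $\|G_s\|\le C$. Fix an absolute constant $c_1\le1/10$ with $c_1\|G_s\|\le1/2$. We assume for the moment that $Z\le c_1$, so that $\|M_s\|\le C$. This assumption is justified in Step 4.

\textbf{Step 1. The equation for $\zeta$.} The resolvent identity gives
\begin{equation}
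M_s-M=MD_{P\zeta}M_s+(G_s-M)(1+D_{P\zeta}M_s).
\label{f_res}
\end{equation}
Let $\check M=PM_sP$ and $\hat K_{jk}=M_{jk}\check M_{kj}$. Taking the diagonal of \eqref{f_res} and using Lemma \ref{l_explicit}, we get
\begin{equation}
\xi=\hat K\zeta+x,
\label{f_xi}
\end{equation}
where $x=x_0+x_1$ with
\begin{equation}
\|x_0\|_1\le C,\qquad\|x_0\|_*\le C\Lambda,\qquad\|x_1\|_1\le C(\Lambda+Z).
\label{f_regular}
\end{equation}
Here $x_0=\diag(s^2Y_3-sY_1-sY_2)$. The effect of the projection $P$ is included in $x_1$, which is possible because $|(x_0)_i|\le\|x_0\|_*$.

The matrix $M_s-\check M$ has rank at most two, so \eqref{f_res} also gives $\|\check M-M-MD_\zeta\check M\|_{\tr}\le C$. Writing the resolvent identity in the other order gives $\|\check M-M-\check MD_\zeta M\|_{\tr}\le C$. We have $\hat Kf=\diag(MD_f\check M)$ and $\hat K^tf=\diag(\check MD_fM)$. Moreover, $\|MD_f\|_{\HS}=\|D_fM\|_{\HS}=\|f\|_{2,u}$ and $\|MD_fM\|_{\tr}\le\|f\|_{1,u}$. Therefore
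\begin{equation}
\|(\hat K-K)f\|_1+\|(\hat K^t-K)f\|_1\le C\|f\|_{2,u}+CZ\|f\|_{1,u}.
\label{f_KK}
\end{equation}

\textbf{Step 2. Application of Lemma \ref{l_green}.} Let $w^s=\im(z^s+PTPm^s)$. For $k\ne i$ we have $w^s_k=1-s^2t_{ki}u_i+\im\zeta_k\in[\frac12,2]$. Put
\begin{equation*}
J_{jk}=|\hat K_{jk}|,\qquad v=P\sqrt{uu^s},\qquad\bar w_k=\sqrt{w_k^s}\quad(k\ne i),\qquad\bar w_i=\sqrt2 .
\end{equation*}
Then $\eta+TPu^s\le\bar w^2$; at the index $i$ this holds because the left-hand side is at most $1+Z$. Together with $\eta+Tu=1$ and the Cauchy--Schwarz inequality, this gives $\eta+Tv\le\bar w$. The other conditions in \eqref{f_markov} follow from the Cauchy--Schwarz inequality and \eqref{f_ward} for $M$ and $M_s$.

Thus Lemma \ref{l_green} applies, also with $J^t$ in place of $J$. The matrix $\mathcal T=(1-T\hat K)^{-1}T$ exists and satisfies $|\mathcal T_{jk}|\le\Theta_{jk}$. By \eqref{f_xi}, $\zeta=\mathcal Tx$.

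For every vector $f$, the Cauchy--Schwarz inequality and \eqref{f_green} give
\begin{equation}
\|\Theta J|f|\|_\infty^2\le\|\Theta J\bar y\|_\infty\,\big\|\Theta J(|f|^2/\bar y)\big\|_\infty\le C\eps\ell^2\|f\|_{2,v/\bar y}^2 .
\label{f_sup}
\end{equation}
The matrix $J\Theta J$ and its transpose map $\bar y$ to vectors bounded by $C\ell v$. So the Schur test gives
\begin{equation}
\langle|f'|,J\Theta J|f|\rangle\le C\ell\,\|f'\|_{2,v/\bar y}\|f\|_{2,v/\bar y}.
\label{f_bil}
\end{equation}

\textbf{Step 3. Comparison of the weights.} Let $\mathcal E_0=\{k:v_k\notin[u_k/2,2u_k]\}$. This set contains $i$. For $k\in\mathcal E_0\setminus\{i\}$, \eqref{f_xi} gives
\begin{equation*}
\tfrac35(u_k+u_k^s)\le|u_k^s-u_k|\le|x_k|+2Zv_k\le|x_k|+\tfrac1{10}(u_k+u_k^s).
\end{equation*}
Since $2|(x_0)_k|\le2|(x_0)_k|^2/u_k+u_k/2$, we obtain from \eqref{f_regular} that
\begin{equation}
\sum_{k\in\mathcal E_0\setminus\{i\}}(u_k+u_k^s)\le C(\Lambda+Z).
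\label{f_E0}
\end{equation}
Let $\mathcal E=\mathcal E_0\cup\{k:y_k>4\bar y_k\}$. We have $y\le2\bar y+T(\eta u\mathbf 1_{\mathcal E_0})$. So on $\mathcal E\setminus\mathcal E_0$ both $y\le2T(\eta u\mathbf 1_{\mathcal E_0})$ and $v\le2u$ hold. Using $Tu\le1$ and $v_i=0$, we get
\begin{equation}
\eps\ell\sum_{k\in\mathcal E}v_ky_k\le C\eps\ell(\Lambda+Z+\eta_iu_i)\le C(\Lambda+Z).
\label{f_E}
\end{equation}
In the last step we used $\eps\ell\eta_iu_i\le\sqrt{\eps\eta_iu_i}\le\Lambda$.

\textbf{Step 4. The bound on $Z$.} Let $x=x_0+x_1$ now be any vector satisfying \eqref{f_regular}. We apply $(1-T\hat K)^{-1}=1+\mathcal T\hat K$ to the identity
\begin{equation*}
Tx_0=(1-T\hat K)\Delta x_0+T(\hat K-K)\Delta x_0+Rx_0
\end{equation*}
from Lemma \ref{l_sand}. The result is
\begin{equation}
\mathcal Tx=g+\mathcal T(p+\hat Kf),
\label{f_dec}
\end{equation}
where
\begin{gather*}
g=(\Delta+R)x_0=T(x_0+K\Delta x_0),\qquad f=\mathbf 1_{\mathcal E^c}Rx_0,\\
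p=x_1+(\hat K-K)\Delta x_0+\hat K(\mathbf 1_{\mathcal E}Rx_0).
\end{gather*}
These vectors satisfy
\begin{equation}
\begin{gathered}
\|g\|_\infty\le C\sqrt\eps\,\Lambda,\qquad\|g\|_{2,u}+\|g\|_{2,v}\le C\Lambda,\\
\|f\|_{2,v/\bar y}\le C\sqrt{\eps\ell}\,\Lambda,\qquad\|p\|_1\le C(\Lambda+\ell Z).
\end{gathered}
\label{f_gfp}
\end{equation}
Indeed, the bounds on $\|g\|_\infty$ and $\|g\|_{2,u}$ follow from \eqref{f_schur} and \eqref{f_star}, and then \eqref{f_E0} gives the bound on $\|g\|_{2,v}$. The bound on $f$ holds because $v/\bar y\le8u/y$ outside $\mathcal E$. For $p$ we use \eqref{f_KK} and \eqref{f_E}, together with $\|\Delta x_0\|_{1,u}\le C\ell$ and $|Rx_0|\le C\eps\ell y$ from \eqref{f_sand}.

From \eqref{f_green}, \eqref{f_sup}, \eqref{f_gfp} and $\eps\ell^2\le c_0$ we obtain
\begin{equation}
\|\mathcal T\hat Kf\|_\infty\le C\ell^{-1/2}\Lambda,\qquad\|\mathcal Tx\|_\infty\le C\ell^{-1/2}\Lambda+Cc_0Z .
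\label{f_Tx}
\end{equation}
Since $K$ is symmetric, \eqref{f_dec}--\eqref{f_Tx} also hold with $\mathcal T^t,\hat K^t$ in place of $\mathcal T,\hat K$.

We apply \eqref{f_Tx} to the vector $x$ from \eqref{f_xi}. For small $c_0$ this gives
\begin{equation}
Z\le C\ell^{-1/2}\Lambda<c_1,
\label{f_Z}
\end{equation}
provided that the constant in $\Lambda\le c$ is small enough. The number $Z$ depends continuously on $s$ and vanishes at $s=0$. So the assumption $Z\le c_1$ and the bound \eqref{f_Z} hold for all $s\in[0,1]$. In particular, $\|p\|_1\le C\ell^{1/2}\Lambda$ in \eqref{f_gfp}.

\textbf{Step 5. Conclusion.} We have $M_s-G_s=G_s(D_{P\zeta}+D_{P\zeta}M_sD_{P\zeta})G_s$ and $G_s\dot W_sG_s=-\dot G_s$. Lemma \ref{l_explicit} and \eqref{f_Z} therefore give
\begin{equation*}
\Tr\dot W_s(M_s-G_s)=\langle x',\zeta\rangle+O(\Lambda^2),\qquad x'=\diag(Y_1+Y_2-2sY_3).
\end{equation*}
The vector $x'$ satisfies \eqref{f_regular} with $x'_1=0$. Write $\zeta=g+\mathcal T(p+\hat Kf)$ and $\mathcal T^tx'=g'+\mathcal T^t(p'+\hat K^tf')$ as in \eqref{f_dec}. Then
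\begin{equation*}
\langle x',\zeta\rangle=\langle x',g\rangle+\langle\mathcal T^tx',p\rangle+\langle g',\hat Kf\rangle+\langle p',\mathcal T\hat Kf\rangle+\langle f',\hat K\mathcal T\hat Kf\rangle .
\end{equation*}
The first term is bounded by $\|x'\|_{2,1/u}\|g\|_{2,u}$. The second and the fourth are bounded by $C\ell^{-1/2}\Lambda\cdot\ell^{1/2}\Lambda$ in view of \eqref{f_Tx}. The third is bounded by $2\|g'\|_{2,v}\|f\|_{2,v}$, and $\bar y\le C$. The last is bounded by $C\eps\ell^2\Lambda^2$ in view of \eqref{f_bil}. So each term is $O(\Lambda^2)$.
\done

\pf{Proposition \ref{p_row}} Lemma \ref{l_moment} gives \eqref{f_sumL}. To get \eqref{f_row}, insert Lemmas \ref{l_explicit} and \ref{l_self} into \eqref{f_path} and note that $|t_{ii}m_i^2|\le2\eps\eta_iu_i\le2\Lambda^2$.
\done

We now drop the normalization $w=1$ and pass to the counting function.

\begin{cor}\label{c_row}
Let Assumption \ref{a_tech} hold at $z=\ii\eta$, and put
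\begin{equation*}
\delta_i^\pm=\Psi_\pm(B+H^{(i)},T-T^{(i)},\eta)-\Psi_\pm(B,T,\eta).
\end{equation*}
Then $|\delta_i^\pm|\le C$ and $\sum_i\big(|\E\delta_i^\pm|+\E(\delta_i^\pm)^2\big)\le C\mu\eps\Pi$.
\end{cor}

\pf{Corollary \ref{c_row}} The first bound is part 2 of Lemma \ref{l_Psi}. By part 3, \eqref{f_tech} also holds at $2\ii\eta$, and $\Pi(2\ii\eta)\le4\Pi$. We apply Proposition \ref{p_row} at both points and add the two values of $\Lambda_i$. By \eqref{f_Psi}, there are real centred variables $\Xi_i^\pm=O(\Lambda_i)$ with $|\delta_i^\pm-\Xi_i^\pm|\le C\Lambda_i^2$ on $\{\Lambda_i\le c\}$. On the complement the same inequality follows from $|\delta_i^\pm|\le C$. Thus $|\E\delta_i^\pm|\le C\E\Lambda_i^2$, and $|\delta_i^\pm|\le C\Lambda_i$ everywhere.
\done

\section{Removal of Assumption \ref{a_tech} and proof of Theorem \ref{t_upper}.}

Theorem \ref{t_upper} is trivial for $\mu>N$, so let $\mu\le N$. Fix $E$ and $\eta^0$ as in Lemma \ref{l_start}, and put
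\begin{equation*}
\eps=\frac{c_2}{\ell(\mu+\ell)},\qquad\theta=\frac1{2N^2},
\end{equation*}
where $c_2\le c_0$ is a small absolute constant.

We define a random process. Its state consists of a set $\mathcal U$ of unexposed indices, a matrix $B$ and a vector $\eta$. The matrix $T$ always equals $S$ on $\mathcal U\times\mathcal U$ and zero elsewhere, and $u,w,\Pi$ are evaluated at $(B,T,\ii\eta)$. Initially $\mathcal U=\{1,\dots,N\}$, $B=A-E$ and $\eta=\eta^0$. While $\mathcal U\ne\emptyset$, we make one of the following two moves.

\medskip
\noindent\textbf{Regularization.} If \eqref{f_tech} fails, take the first pair $j,k\in\mathcal U$ for which it fails. Put $x=e_j/w_j+e_k/w_k$ and replace $\eta$ by $\eta+\theta Tx$.

\medskip
\noindent\textbf{Exposure.} If \eqref{f_tech} holds, let $H^{(i)}$, $i\in\mathcal U$, be the $i$-th row and column of the restriction of $H$ to $\mathcal U\times\mathcal U$. Take the first $i\in\mathcal U$ which minimizes $\sum_\pm\big(|\E\delta_i^\pm|+\E(\delta_i^\pm)^2\big)$, where the expectation is conditional on the past. Add $H^{(i)}$ to $B$ and remove $i$ from $\mathcal U$.

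\medskip
All choices depend only on entries which are already exposed. So, conditionally on the past, the entries in $\mathcal U\times\mathcal U$ keep their original joint distribution, and Corollary \ref{c_row} applies to each exposure. The staircase index enters the proof through the next lemma.

\begin{lemma}\label{l_cost}
The process makes at most $C\kappa(S)\ell/(\eps\theta)$ regularization moves. The absolute values of the changes of $\Psi_\pm$ in these moves add up to at most $C\kappa(S)\ell/\eps$.
\end{lemma}

\pf{Lemma \ref{l_cost}} We always have $w\ge\eta\ge\eta^0$. So \eqref{f_range} gives $\theta Tx\le\eta$. By part 4 of Lemma \ref{l_Psi}, one move changes $\Psi_\pm$ by at most
\begin{equation*}
C\theta\langle Tx,u\rangle\le C\theta\langle x,w\rangle=2C\theta .
\end{equation*}
It remains to count the moves.

Let $x_1,x_2,\dots$ be the vectors used in successive regularization moves, and let $g_b=\langle x_b,Sx_b\rangle$. Since \eqref{f_tech} fails just before the $b$-th move, at that time
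\begin{equation}
g_b\ge\frac{2s_{jk}}{w_jw_k}>2\eps\Big(\frac{\eta_j}{w_j}+\frac{\eta_k}{w_k}\Big)=2\eps\langle\eta,x_b\rangle\ge2\eps\theta\sum_{a<b}\langle x_a,Sx_b\rangle .
\label{f_orth}
\end{equation}
The last inequality holds because the sets $\mathcal U$ decrease, so that every earlier move added exactly $\theta Sx_a$ to $\eta$ on the support of $x_b$.

By \eqref{f_range} we have $g_b\le4N^2$. From \eqref{f_range} and $u\le1/\eta$ we also get $w\le(1+N^3)\eta$. Hence $g_b\ge\eps N^{-3}$ by \eqref{f_orth}. So the numbers $g_b$ lie in at most $C\ell$ intervals of the form $[\gamma,2\gamma)$.

Take any $n$ moves for which $g_b$ lies in one such interval. The vectors $x_b/\sqrt{g_b}$ are steps of $S$. By \eqref{f_orth}, the entries of their Gram matrix with respect to $S$ add up to at most $n\big(1+\frac2{\eps\theta}\big)$. Definition \ref{d_kappa} now gives $n\le3\kappa(S)/(\eps\theta)$.
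\done

The index $\kappa(S)$ is finite by Proposition \ref{p_kappa}, whose proof in Section 6 is independent of this section. So the process terminates, and at the end $T=0$ and $B=A+H-E$.

\pf{Theorem \ref{t_upper}} Consider the exposure made when $|\mathcal U|=r$. Let $\Pi_r$ be the value of $\Pi$ just before it, and let $\delta^\pm(r)$ be the resulting changes of $\Psi_\pm$. By Corollary \ref{c_row} and the choice of $i$, for $\varsigma\in\{1,-1\}$,
\begin{equation*}
\E\big[e^{\varsigma\delta^\pm(r)}\,\big|\,\text{past}\big]\le\exp(C\mu\eps\Pi_r/r).
\end{equation*}
This yields four non-negative supermartingales. Let $\Pi^*=\max_r\Pi_r\le N$. By the maximal inequality and Lemma \ref{l_cost}, with probability at least $1-4e^{-t}$ we have, throughout the process,
\begin{equation}
|\Psi_\pm-\Psi_\pm^0|\le C\kappa(S)\ell/\eps+t+C\mu\eps\ell\,\Pi^*,
\label{f_final}
\end{equation}
where $\Psi^0_\pm$ are the initial values.

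By Lemmas \ref{l_Psi} and \ref{l_start}, $\Pi\le\Psi_+-\Psi_-$ and $\Psi_+^0-\Psi_-^0\le3$. So $\Pi^*$ is at most $3$ plus twice the right-hand side of \eqref{f_final}. Since $\mu\eps\ell\le c_2$, for small $c_2$ this gives $\Pi^*\le C(\kappa(S)\ell/\eps+t)$.

We insert this into \eqref{f_final} and use $\Psi_-\le\mathcal N\le\Psi_+$ at the beginning and at the end of the process. With probability at least $1-4e^{-t}$,
\begin{equation}
\big|\#\{j:\lambda_j(A+H)\le E\}-N\rho((-\infty,E])\big|\le C\kappa(S)(\mu+\ell)\ell^2+Ct .
\label{f_fixedE}
\end{equation}
We have proved this for almost every $E$. By one-sided continuity and Fatou's lemma, it holds for every fixed $E$, and also for the left limits at $E$.

Let $\gamma_k=\inf\{E:N\rho((-\infty,E])\ge k\}$, $k=1,\dots,N$. By monotonicity, $\mathcal D(A)$ exceeds the largest discrepancy at the points $\gamma_k$ and their left limits by at most one. A union bound in \eqref{f_fixedE}, with $t+\log(8N)$ in place of $t$, finishes the proof.
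\done

\section{Properties of the staircase index and the lower bound.}

We start by extracting almost orthogonal steps from a family in \eqref{f_kappa}.

\begin{lemma}\label{l_sample}
Suppose that the ratio in \eqref{f_kappa} equals $\varkappa$ for some family of steps, and let $0<\delta<1$. Then there are $n\ge\delta\varkappa/4$ steps $x_1,\dots,x_n$ such that $\sum_{b\ne a}\langle x_a,Sx_b\rangle\le\delta$ for every $a$.
\end{lemma}

\pf{Lemma \ref{l_sample}} Choose $k=\lceil\delta\varkappa/2\rceil$ members of the family independently and uniformly. The expected sum of the off-diagonal entries of their Gram matrix is $k(k-1)/\varkappa\le k\delta/2$. For some outcome, at least $k/2$ rows therefore have off-diagonal sum at most $\delta$. We keep the corresponding steps.
\done

\pf{Proposition \ref{p_kappa}} \textbf{(1)} The Gram matrix of the steps in Lemma \ref{l_sample} is strictly diagonally dominant, hence positive definite. So $n_+(S)\ge\delta\varkappa/4$, and letting $\delta\to1$ gives the upper bound.

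For the lower bound, take a principal submatrix of order $\st(S)$ as in Definition \ref{d_kappa}. There is exactly one permutation $\pi$ of its indices with $s_{j\pi(j)}>0$ for all $j$. Since $S$ is symmetric, $\pi$ is an involution. Scaling the rows and columns of the staircase form by geometric progressions, we find positive weights $p_j,p'_k$ for which $(p_js_{jk}p'_k)$ is arbitrarily close to the matrix of $\pi$. By symmetry the same holds for $(d_js_{jk}d_k)$ with $d=\sqrt{pp'}$. The normalized restrictions of $d$ to the orbits of $\pi$ are at least $\st(S)/2$ steps, and their Gram matrix is arbitrarily close to the identity.

\textbf{(2)} A step of $S'$ becomes a step of $S$ after multiplication by a number at most $\sqrt L$. Since $S\le S'$, this gives $\kappa(S')\le L\kappa(S)$. The other inequality follows by applying this one to $S'\le LS\le LS'$.

\textbf{(3)} Take a family of steps with ratio $\varkappa$, and join two of them if $\langle x_a,Sx_b\rangle\ge1/4$. By Tur\'an's theorem, at least $\varkappa/4$ of them are pairwise not joined. We keep only these.

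Call a step a loop if it has a component $x_k\ge1/2$ with $s_{kk}=1$, and mark one such index $k$. Any other step has the form $\alpha e_i+\beta e_j$ with $\alpha\le\beta$, $s_{ij}=1$ and $\alpha\beta>1/4$. In this case $\beta>1/2$, hence $s_{jj}=0$. Number these other steps by $1,\dots,p$ in the order of increasing $\beta$.

Since the steps are not joined, $s_{kk'}=0$ for indices marked by different loops, and $s_{j_bk}=0$ for every marked $k$. For $a<b$ we have $\beta_b\beta_a\ge\beta_b\alpha_a>1/4$, so $s_{j_bi_a}=s_{j_bj_a}=0$. These relations imply that all the indices involved are distinct. List the rows as $i_p,\dots,i_1$, then the marked indices, then $j_1,\dots,j_p$. List the columns in the same way, with the marked indices in reverse order. The resulting submatrix is positive on the anti-diagonal and zero below it. Thus $\st(S)\ge\varkappa/4$.

\textbf{(4)} Let $\alpha$ be the independence number. The coordinate vectors of an independent set show that $\kappa(S)\ge\alpha$. Conversely, every step satisfies $\|x\|_1\ge1$. The Motzkin--Straus theorem \cite{MoS} states that $\langle x,Sx\rangle\ge\|x\|_1^2/\alpha$ for all $x\ge0$. Applying it to $x_1+\dots+x_n$ gives $\kappa(S)\le\alpha$.
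\done

\pf{Theorem \ref{t_lower}} Let $\delta<1/4$ be a small absolute constant, and take $n\ge\delta\kappa(S)/8$ steps as in Lemma \ref{l_sample}. Put
\begin{equation*}
I_a=\{k:(x_a)_k(Sx_a)_k\ge1/4\}.
\end{equation*}
These sets are disjoint, because $k\in I_a\cap I_b$ would imply
\begin{equation*}
\langle x_a,Sx_b\rangle^2\ge(x_a)_k(Sx_b)_k\,(x_b)_k(Sx_a)_k\ge1/16 .
\end{equation*}
Let $I=\bigcup_aI_a$, let $d_k=(x_a)_k$ for $k\in I_a$, and let $\tilde H=(\sqrt{d_jd_k}\,h_{jk})_{j,k\in I}$. The variance profile of $\tilde H$ has row sums at most $1+\delta$. Its entries outside the blocks $I_a\times I_a$ add up to at most $\delta n$.

Each block $I_a\times I_a$ contains an entry of variance at least $1/4$. If $I_a$ is the whole support of $x_a$, this holds because at most four variances add up to one. Otherwise $I_a$ is a single index, and its diagonal variance exceeds $1/2$. Since the entries are centred Gaussian, each block has an eigenvalue above $4$ with probability at least an absolute constant $c_3$.

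The part of $\tilde H$ outside the blocks has expected squared Hilbert--Schmidt norm at most $\delta n$. So on average it has at most $\delta n$ eigenvalues below $-1$. Choose $\delta\le c_3/2$. By Weyl's inequalities, the expected number of eigenvalues of $\tilde H$ above $3$ is at least $c_3n/2$.

On the other hand, for a profile with row sums at most $r$ and $A=0$, the self-consistent density of states is supported in $[-2\sqrt r,2\sqrt r]$, see \cite[Theorem 2.1]{AEK1}. So the free model of $\tilde H$ has norm at most $2\sqrt{1+\delta}<3$.

Let $A$ be diagonal with $A_{kk}=-3/d_k$ for $k\in I$ and $A_{kk}=-L$ for $k\notin I$. The principal submatrix of $X(A,S)$ on $I$ is strictly negative. By the Schur complement formula, so is $X(A,S)$ for large $L$. Hence $\rho$ is supported in $(-\infty,0)$. The principal submatrix of $A+H$ on $I$ is congruent to $\tilde H-3$. By interlacing, the expected number of positive eigenvalues of $A+H$ is at least $c_3n/2\ge c\kappa(S)$.

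This gives the lower bound in \eqref{f_two_sided}. The upper bound follows by integrating the estimate of Theorem \ref{t_upper} with $\mu=3$.
\done

\pf{Corollary \ref{c_stair}} The measure $\rho$ does not depend on $N$ and is determined by the vector Dyson equation with the matrix $\mathsf s$. By \cite{Kol} and \cite[Proposition 2.1 and Theorem 2.8]{KR}, it has no atom at zero, and the limit $\vartheta$ exists and is positive. Hence
\begin{equation*}
\rho([-E,E])=(1+o(1))(n+1)\vartheta E^{\frac2{n+1}},\qquad E\to0 .
\end{equation*}
The profile has rank $n$, so $\kappa(S)\le4n$ by Proposition \ref{p_kappa}. We apply Theorem \ref{t_upper} with $t=\log^3N$. It shows that for all $E>0$ the number of eigenvalues in $[-E,E]$ differs from $N\rho([-E,E])$ by at most $Cn\mu\log^3N=o(k)$. Solving for $E$ gives the statement.
\done

\medskip
\noindent{\footnotesize\textit{Correction.} In Section 4, the second sentence after the proof of Lemma \ref{l_moment} should read: ``We assume that $\Lambda\le c$ with $c$ small.'' Lemmas \ref{l_explicit} and \ref{l_self} are stated under this assumption. No theorem is affected.}

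\end{document}
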